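\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\Ent}{\mathsf{H}}

\title{Multi-group Agnostic PAC Learnability with Few Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-group agnostic PAC learning asks for one predictor that competes with a benchmark class on each of many overlapping groups. Rothblum and Yona showed that for some natural losses, such as accuracy combined with individual fairness, such a predictor need not exist. We ask how many predictors it takes. For every loss with uniform convergence and finitely many prediction values, we construct a \emph{portfolio} of predictors in which each group of mass at least $\gamma$ finds an $\eps$-competitive member, and whose size is bounded independently of the groups, the benchmark class and the domain. For losses that examine $k\ge2$ individuals at a time and predictors with $q$ values, we show that the worst-case size is
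\[
\exp\Big(\Theta\big(k^2\,\ln q\,\ln(q/\gamma)\,/\,\eps^2\big)\Big).
\]
The exponent is tight in all four parameters at once, and for $k=q=2$ it is attained by accuracy combined with individual fairness. Portfolios of this size can be learned from a sample that is logarithmic in the number of groups and hypotheses.
\end{abstract}

\section{Introduction}

A learned predictor often serves many populations. A medical risk score, for example, may be used by hospitals, screening programs and insurers whose patients overlap in complicated ways. Each of them cares about the quality of the predictions on its own population, and good performance on the population at large promises little about that.

Multi-group agnostic PAC learning \cite{BL,RY} addresses this concern. Given a loss $L$, a class $\cH$ and a collection of groups $\cG$, it seeks a predictor whose loss on each $g\in\cG$ nearly matches that of the best hypothesis for $g$. Rothblum and Yona \cite{RY} studied this goal for general losses, which need not be averages over individuals. They call a loss \emph{compatible} if the goal is always feasible. Under two regularity conditions, unambiguity and uniform convergence, they characterized the compatible losses and proved that all of them are multi-group learnable.

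They also showed that a well-behaved loss can be incompatible. Suppose that we charge both for mistakes and for treating similar individuals differently. An individual with label $1$ may belong to one group in which she resembles many people with label $0$, and to another in which she resembles nobody. The first group wants her classified as $0$, and the second as $1$. An earlier example of Blum and Lykouris \cite{BL} gives a similar conflict for the average of the false positive and false negative rates.

These examples rule out one predictor, but they say little about the extent of the conflict. The one just described has only two groups, and two predictors settle it. When $\cG$ is exponentially large, it is conceivable that every two groups are in conflict, so that nothing improves on training a separate predictor for each group. We show that under uniform convergence the conflict is bounded, and we determine how large it can be.

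\subsection{Our contributions}

Call a set of predictors a \emph{portfolio} if every group of mass at least $\gamma$ is served, up to excess loss $\eps$, by one of its members. Equivalently, a portfolio of size $N$ splits these groups into $N$ sub-collections, each having a multi-group predictor in the original sense. Compatibility is the case $N=1$. We study two questions:
\begin{enumerate}
\item How large must a portfolio be when the loss is incompatible? Must it grow with $\cG$, with $\cH$ or with the domain?
\item Can a small portfolio be found from few samples?
\end{enumerate}

To state the answers, say that a loss is \emph{$k$-ary} if it is the expectation of a bounded function of $k$ random individuals, their labels and their predictions. Every loss with uniform convergence is uniformly close to such a loss. Let $q$ be the number of possible predictions.
\begin{enumerate}
\item Every $k$-ary loss admits portfolios of size $\exp(O(k^2\ln q\ln(q/\gamma)/\eps^2))$. This holds even when $\cG$ contains all subsets of a finite domain and $\cH$ contains all predictors. We prove a matching lower bound for all $k,q\ge2$. For accuracy combined with individual fairness, the worst case over similarity metrics is $(1/\gamma)^{\Theta(1/\eps^2)}$.
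\item A portfolio of this size can be learned with sample complexity polynomial in $k$, $1/\eps$, $1/\gamma$ and $\ln q$, and logarithmic in $|\cG|$ and $|\cH|$. Neither compatibility nor unambiguity is needed.
\end{enumerate}

Thus a single trained model, with a setting of $O(k^2\ln q\ln(q/\gamma)/\eps^2)$ bits that each group chooses for itself, is competitive for all groups. Richer groups and benchmarks call for more training data, but the number of bits stays the same.

\subsection{Related work}

The closest work is \cite{RY}, whose framework we use and whose positive results concern compatible losses. Later work has mostly treated decomposable losses, for which one predictor always suffices. It has produced simpler algorithms and sharp sample complexity \cite{TH,HJZ}, including with an ERM oracle \cite{Oko}. Omniprediction \cite{GKRSW} and its extensions to constraints \cite{HLRY} and to groups \cite{BHHLZ} let each user post-process an estimate of $\E[y\mid x]$. That estimate does not record who is similar to whom, and our lower bounds hold even when the entire distribution is known. For general incompatible losses, we know of no earlier stated bound other than the trivial $\min\{|\cG|,|\cH|\}$.

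We borrow the word portfolio from work on small sets of solutions that cover a family of objectives \cite{GMS,DLM}. Moondra et al.\ \cite{MCLG} use set cover to approximate the smallest portfolio of models for a given heterogeneous population. Our question is how large the smallest portfolio can be. A related quantity is the representation dimension of a concept class \cite{BNS}.

Minimizing a $k$-ary loss is a dense constraint satisfaction problem, and our proofs build on that literature. The entropy argument in Claim~\ref{clm:entropy} is the correlation rounding technique of \cite{BRS,RT}, developed for $k$-ary constraints in \cite{YZ,MR}. There it rounds a relaxation of one instance. We apply it to a random group, so the instance itself varies. One could also approach the existence question through weak regularity \cite{FK}. This requires error about $\eps\gamma^k$, and so leads to exponents that grow like $\gamma^{-2k}$ rather than $k^2\ln(1/\gamma)$.

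We remove the dependence on $|\cG|$ by combining double sampling \cite{HW} with a sampling and pigeonhole argument in the style of Croot and Sisask \cite{CS}. Following a random expert among those whose group contains the input is the sleeping experts rule used in \cite{BL,TH,Oko}. Decision lists of groups and hypotheses appear in \cite{TH}, and hashing is used to derandomize classifiers in \cite{CGN}. The factor $k^2$ in our lower bound comes from the birthday paradox, as in \cite{AIM}.

\paragraph{Discussion.} An individual who belongs to two groups may receive two different predictions from a portfolio. This is reasonable when the groups are separate deployments. When everyone must receive a single decision, the portfolio size should be read as a measure of the conflict between groups. Our tight bounds concern this size, in the worst case over $k$-ary losses; particular losses can need far fewer predictors. We do not claim that our sample complexity is optimal, and our learner uses exhaustive search.

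\paragraph{Organization.} Section~\ref{sec:prelims} describes the losses and predictors we work with. Section~\ref{sec:portfolios} defines portfolios and examines the two known incompatible losses. Section~\ref{sec:main} states the main theorems and outlines their proofs. The appendices contain the complete proofs.

\section{Preliminaries}
\label{sec:prelims}

\textbf{Setup and notation.} The domain $\cX$ is finite or countable, and $\cD$ denotes a distribution over $\cX\times Y$, where $Y=\{0,1\}$. We write $\cD(x)$ and $\cD(g)$ for the marginal mass of $x\in\cX$ and of $g\subseteq\cX$, and $\cD_g$ for $\cD$ conditioned on $x\in g$. A predictor is a map $\cX\to A$. Unless stated otherwise, $A\subseteq[0,1]$ is finite and $q=|A|\ge2$. The class $\cH$ and the collection $\cG$ are finite and nonempty, and $\cG_\gamma=\{g\in\cG:\cD(g)\ge\gamma\}$. The parameters $\eps,\delta,\gamma$ lie in $(0,1)$.

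\subsection{General loss functions}

As in \cite{RY}, a loss assigns a value $L_\cD(h)\in[0,1]$ to each distribution and predictor, and depends on $h$ only through its restriction to the support of $\cD$. For a sample $S$, we let $L_S$ be the loss under the empirical distribution. We write $L_\cD(\cH)=\min_{h\in\cH}L_\cD(h)$, and define the \emph{regret} of a predictor $f$ on a group $g$ as
\[
\reg_g(f)=L_{\cD_g}(f)-L_{\cD_g}(\cH)\in[-1,1].
\]

\begin{definition}[$k$-ary losses]
A loss $L$ is \emph{$k$-ary} if there is a kernel $T:(\cX\times Y\times A)^k\to[0,1]$ such that for all $\cD$ and $h$,
\[
L_\cD(h)=\E_{(x_i,y_i)_{i\le k}\sim\cD^k}\Big[T\big((x_i,y_i,h(x_i))_{i\le k}\big)\Big].
\]
\end{definition}

The $1$-ary losses are the decomposable ones, such as $L^{0\text{-}1}_\cD(h)=\Pr[h(x)\ne y]$. They can be minimized pointwise, which serves all groups at once, so we assume $k\ge2$ throughout. For a metric $d$, the individual fairness loss \cite{DHPRZ,RY18}
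\[
L^{\mathtt{IF}}_\cD(h)=\Pr_{x,x'\sim\cD}\big[\,|h(x)-h(x')|>d(x,x')\,\big]
\]
is $2$-ary, as is its average with $L^{0\text{-}1}$.

Of the uniform convergence condition in \cite{RY}, we need only the case of a single hypothesis.

\begin{definition}[Uniform convergence]
A loss $L$ has \emph{uniform convergence} if there is a function $m_L(\eps,\delta)\le\mathrm{poly}(1/\eps,1/\delta)$ such that, for all $\cD$ and $h$, an i.i.d.\ sample $S$ of size at least $m_L(\eps,\delta)$ satisfies $|L_S(h)-L_\cD(h)|\le\eps$ with probability at least $1-\delta$.
\end{definition}

\begin{claim}
\label{clm:uc}
If $L$ has uniform convergence and $k\ge m_L(\eps/8,\eps/8)$, then some $k$-ary loss $L'$ satisfies $|L_\cD(h)-L'_\cD(h)|\le\eps/4$ for all $\cD$ and $h$.
\end{claim}

\begin{proof}
The value $L_S(h)$ is determined by the triples $(x_i,y_i,h(x_i))$, so $L'_\cD(h)=\E_{S\sim\cD^k}[L_S(h)]$ is $k$-ary. It differs from $L_\cD(h)$ by at most $\eps/8+\eps/8$.
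\end{proof}

\subsection{Hashed decision lists}

A \emph{decision list} $\lambda=((g_1,h_1),\dots,(g_\ell,h_\ell))\in(\cG\times\cH)^\ell$ predicts $h_i(x)$ for the first $i$ with $x\in g_i$, and $h_\ell(x)$ if there is no such $i$. Given $m$ lists $\Lambda=(\lambda_1,\dots,\lambda_m)$ and a hash function $u:\cX\to[m]$, define
\[
f_{\Lambda,u}(x)=\lambda_{u(x)}(x).
\]
The portfolios of our main theorem consist of such predictors. A \emph{random} hash function has independent uniform values. We only use the fact that two distinct points collide with probability at most $1/m$.

\section{Agnostic PAC with multiple groups and multiple predictors}
\label{sec:portfolios}

We first replace the yes-or-no notion of compatibility by a number.

\begin{definition}[Portfolios]
A set $\cP$ of predictors is an \emph{$(\eps,\gamma)$-portfolio} for $(\cD,\cH,\cG)$ if for every $g\in\cG_\gamma$ some $f\in\cP$ has $\reg_g(f)\le\eps$. The \emph{portfolio number} $N_L(\eps,\gamma)$ is the least $N$ such that every $(\cD,\cH,\cG)$ has an $(\eps,\gamma)$-portfolio of size at most $N$, and is $\infty$ if there is no such $N$.
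\end{definition}

A loss is compatible (for finite $\cH$ and $\cG$) exactly when $N_L(\eps,\gamma)=1$ for all $\eps$ and $\gamma$. The two known incompatible losses turn out to have very different portfolio numbers. Both of the following statements concern classifiers, so $A=\{0,1\}$.

\begin{proposition}
\label{prop:rates}
The average of the false positive and false negative rates has $N_L(\eps,\gamma)=O(1/(\gamma\eps))$.
\end{proposition}

\begin{proposition}
\label{prop:if}
For all $\eps\le1/128$ and $\gamma\le1/2$ there is a finite metric space on which $L=\frac12L^{\mathtt{IF}}+\frac12L^{0\text{-}1}$ has $N_L(\eps,\gamma)\ge(1/\gamma)^{\Omega(1/\eps^2)}$.
\end{proposition}

With error rates, groups disagree only about where to threshold $\E[y\mid x]$ (Appendix~\ref{app:rates}). With individual fairness, they can disagree about many things independently. We take a set of individuals whose labels are coin flips, so that each is best classified like the majority of the people who resemble her. A group of mass $\gamma$ can tilt $\Omega(\ln(1/\gamma)/\eps^2)$ of these majorities by $\Omega(\eps)$, each in a direction of its choice. A fixed classifier is close to only an exponentially small fraction of the resulting patterns (Appendix~\ref{app:if}).

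\section{Uniform convergence $\implies$ small, learnable portfolios}
\label{sec:main}

Our main results are stated in terms of
\[
B=\frac{k^2\,\ln q\,\ln(q/\gamma)}{\eps^2}.
\]

\begin{theorem}
\label{thm:upper}
Every $k$-ary loss has $N_L(\eps,\gamma)\le e^{85B}$. Moreover, for all $\cD$, $\cH$ and $\cG$, Algorithm~\ref{alg} returns an $(\eps,\gamma)$-portfolio of size $e^{O(B)}$ with probability at least $1-\delta$, using
\[
O\left(\frac{k^4}{\gamma^2\eps^4}\ln\big(2|\cG||\cH|\big)+\frac{k}{\gamma\eps^2}\Big(B+\ln\frac1\delta\Big)\right)
\]
i.i.d.\ examples from $\cD$.
\end{theorem}

\begin{theorem}
\label{thm:lower}
There are absolute constants $c,\eps_0>0$ such that for all $k,q\ge2$, $\gamma\le1/8$ and $\eps\le\eps_0$, some $k$-ary loss on a finite domain has $N_L(\eps,\gamma)\ge e^{cB}$.
\end{theorem}

\begin{corollary}
\label{cor:uc}
For every loss with uniform convergence, an $(\eps,\gamma)$-portfolio of size $(q/\gamma)^{\mathrm{poly}(1/\eps)\ln q}$ exists and can be learned from $\mathrm{poly}(1/\eps,1/\gamma,\ln q)\cdot\ln(2|\cG||\cH|/\delta)$ examples. The same holds for $[0,1]$-valued predictors, with $q=\lceil2\kappa/\eps\rceil+1$, if the loss also satisfies $|L_\cD(h)-L_\cD(h')|\le\kappa\sup_x|h(x)-h'(x)|$ for some $\kappa>0$.
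\end{corollary}

\begin{proof}
Regrets under $L$ and under the loss $L'$ of Claim~\ref{clm:uc} differ by at most $\eps/2$. Apply Theorem~\ref{thm:upper} to $L'$ with accuracy $\eps/2$. For the second statement, round the hypotheses in $\cH$ to a uniform grid of $q$ points. This raises each $L_{\cD_g}(\cH)$ by at most $\eps/2$, and we apply the first statement with accuracy $\eps/2$.
\end{proof}

Real-valued predictions do require an additional assumption: some $2$-ary loss for $[0,1]$-valued predictors has $N_L(1/128,1/8)=\infty$. See the end of Appendix~\ref{app:lower}.

Theorem~\ref{thm:upper} rests on two lemmas, which use the parameters
\begin{equation}
\label{eq:params}
\alpha=\frac\eps9,\quad
m=\Big\lceil\frac{k^2}{\alpha}\Big\rceil,\quad
\ell=\Big\lceil\frac{2k}{\gamma\alpha}\Big\rceil,\quad
p=\frac\alpha2\Big(\frac\gamma q\Big)^{k^2\ln q/(2\alpha^2)},\quad
n=\lceil p^{-2}\rceil.
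\end{equation}
In both, $L$ is $k$-ary and $(\cD,\cH,\cG)$ is arbitrary.

\begin{lemma}
\label{lem:fractional}
There is a distribution $\nu$ over $\Lambda\in(\cG\times\cH)^{m\times\ell}$ such that, for an independent random hash function $u$ and every $g\in\cG_\gamma$,
\[
\Pr_{\Lambda\sim\nu,\,u}\big[\reg_g(f_{\Lambda,u})\le3\alpha\big]\ge p.
\]
\end{lemma}

\begin{lemma}
\label{lem:net}
Let $f$ be a random predictor with $\Pr[\reg_g(f)\le3\alpha]\ge p$ for every $g\in\cG_\gamma$. Then $n$ independent copies of $f$ form an $(\eps,\gamma)$-portfolio with probability at least $1/2$.
\end{lemma}

Together they give $\ln N_L(\eps,\gamma)\le\ln n\le1+2\ln(18/\eps)+81B\le85B$, where the last step uses $B\ge1.9/\eps^2$. The lemmas are proved in Appendices~\ref{app:fractional} and~\ref{app:net}, the learning guarantee in Appendix~\ref{app:learn}, and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}. We now describe the ideas.

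\subsection{Overview of Lemma~\ref{lem:fractional}}

By the minimax theorem, it is enough to serve a $p$ fraction of the groups under an arbitrary prior. Draw a group $g$ from the prior, and let $h_g$ be its best hypothesis. Suppose we receive a hint, consisting of $t$ random members of $g$ and their predictions under $h_g$. We then classify each individual by sampling from the posterior distribution of $h_g(x)$.

Each prediction now has the right distribution, which would be enough for a decomposable loss. A $k$-ary loss also sees correlations between predictions. However, if $k$ predictions are noticeably correlated, then adding $k-1$ of them to the hint lowers the entropy of the last. This entropy starts at no more than $\ln q$, so for some $t=O(k^2\ln q/\eps^2)$ the correlations are small.

Finally, we do without the hint by guessing it. A random individual with a random prediction is a valid entry with probability at least $\gamma/q$, so guessing costs a factor of $(\gamma/q)^t$.

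\subsection{Overview of Lemma~\ref{lem:net} and of the algorithm}

A union bound would require about $\ln|\cG|/p$ predictors. To avoid it, we show that any $2n$ predictors can tell apart only a few types of groups. The losses of these predictors on $g$ can be read off a sample of $O(k\ln n/\eps^2)$ members of $g$. A sample of that size from the whole population lands inside $g$ with probability $\gamma^{O(k\ln n/\eps^2)}$, and one sample cannot be accurate for two groups of different types. This bounds the number of types, and double sampling lets us take the union bound over types instead of groups.

The hash functions in Lemma~\ref{lem:fractional} are independent of $\cD$. The learner can therefore draw them in advance, which leaves a finite class of candidates that is small enough to search using empirical losses.

\begin{algorithm}[h]
\caption{$\mathtt{Portfolio}_L(\eps,\delta,\gamma,\cH,\cG)$}
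\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Parameters:} a $k$-ary loss $L$ with kernel $T$.
\STATE Set $m,\ell,n$ by \eqref{eq:params}, with $(\eps/2,\gamma/2)$ in place of $(\eps,\gamma)$.
\STATE Draw $n\lceil\log_2(2/\delta)\rceil$ independent random hash functions $\cX\to[m]$.
\STATE Let $\cC$ list the predictors $f_{\Lambda,u}$, for every drawn $u$ and every $\Lambda\in(\cG\times\cH)^{m\times\ell}$.
\STATE Set $s=\lceil32\eps^{-2}\ln(8|\cG|(|\cC|+|\cH|)/\delta)\rceil$, and draw $M=\lceil2ks/\gamma\rceil$ examples.
\STATE Let $\widehat\cG$ consist of the groups that contain at least $3\gamma M/4$ examples.
\STATE For $g\in\widehat\cG$, split its first $ks$ examples into $s$ tuples of size $k$. For $f\in\cC\cup\cH$, let $\widehat L_g(f)$ be the average of $T$ over these tuples, with predictions given by $f$.
\RETURN a set $\cP\subseteq\cC$ of size at most $n$ with $\min_{f\in\cP}\widehat L_g(f)\le\min_{h\in\cH}\widehat L_g(h)+3\eps/4$ for all $g\in\widehat\cG$ (fail if there is none).
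\end{algorithmic}
\end{algorithm}

\subsection{Overview of Theorem~\ref{thm:lower}}

Each group hides a string, and a competitive predictor must reveal a constant fraction of it. In Proposition~\ref{prop:if} the string has $\Omega(\ln(1/\gamma)/\eps^2)$ bits, because membership in the group carries $\ln(1/\gamma)$ nats of information. With $q$ predictions, the symbols can range over $A$. The string can also be longer, because each prediction carries a further $\ln q$ nats against which other predictions can be checked. This gives a $2$-ary loss with exponent $\ln q\ln(q/\gamma)/\eps^2$. We then take $k^2$ disjoint copies of the instance. With constant probability, $k$ random individuals include two from the same copy, so a $k$-ary loss can test a random copy.

\newpage
\appendix

\section{Proof of Proposition~\ref{prop:rates} (error rates need few predictors)}
\label{app:rates}

We take a rate conditioned on a null event to be $0$. Let $\eta(x)=\E[y\mid x]$. On any group, the loss of a classifier $h$ is a constant plus $\E_{\cD_g}[h(x)\phi_g(\eta(x))]$, for a nonincreasing affine function $\phi_g$. Hence the indicator of some upper level set of $\eta$ is optimal for $g$.

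Let $K=\lceil2/(\gamma\eps)\rceil$, and choose quantiles $0=\tau_0\le\dots\le\tau_K=1$ with $\Pr_\cD[\tau_i<\eta(x)<\tau_{i+1}]\le1/K$. The portfolio consists of the indicators of the $2K+2$ sets $\{\eta>\tau_i\}$ and $\{\eta\ge\tau_i\}$.

If the optimal set for $g\in\cG_\gamma$ is not among these, then it lies between $\{\eta\ge\tau_{i+1}\}$ and $\{\eta>\tau_i\}$ for some $i$. These two sets differ by mass at most $\eps/2$ under $\cD_g$. If $\Pr_{\cD_g}[y=0]\ge1/2$, use the larger set: the false negative rate does not increase, and the false positive rate increases by at most $\eps$. Otherwise use the smaller set, with the roles of the two rates exchanged. \qed

\section{Proof of Proposition~\ref{prop:if} (individual fairness needs many)}
\label{app:if}

All our lower bounds take the following form.

\begin{definition}[Hard instances]
Fix $\gamma$. An instance on a finite domain, with $\cH=A^\cX$ and groups $(g_z)_{z\in Z}$, is \emph{$(\Delta,b)$-hard} if the groups all have the same mass, this mass is at least $\gamma$, and every predictor $f$ satisfies $\Pr_z[\reg_{g_z}(f)\le\Delta]\le e^{-b}$ for uniform $z\in Z$.
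\end{definition}

By a union bound, a $(\Delta,\gamma)$-portfolio for such an instance has size at least $e^b$.

Given $\Delta\le1/128$, let $r$ be the largest odd integer with $r\le(128\Delta)^{-2}$. Thus $r=\Omega(1/\Delta^2)$ and $\Delta\le1/(128\sqrt r)$. Let $S$ be a sum of $r$ independent uniform signs, and put $\beta=\E|S|/r$. Since $\E S^2=r$ and $\E S^4\le3r^2$, H\"older's inequality gives
\begin{equation}
\label{eq:beta}
\frac1{\sqrt{3r}}\le\beta\le\frac1{\sqrt r}.
\end{equation}
The event $S>0$ has probability $1/2$, and conditioned on it each sign has mean $\beta$.

Proposition~\ref{prop:if} follows from the next claim with $\Delta=\eps$.

\begin{claim}
\label{clm:if}
Let $\gamma\le1/2$ and $t=\lfloor\log_2(1/\gamma)\rfloor$. For a suitable metric, the loss $\frac12L^{\mathtt{IF}}+\frac12L^{0\text{-}1}$ has a $(\Delta,tr/8)$-hard instance.
\end{claim}

\begin{proof}
Let $J$ be a union of $t$ disjoint blocks of size $r$. The domain is the disjoint union of $J$ and $V=\{0,1\}\times\{0,1\}^J$. The label of $j\in J$ is a fair coin, and the label of $(y,w)\in V$ is $y$. Set $d(j,(y,w))=1/2$ if $w_j=y$, and let all other pairs of distinct points be at distance $1$. This is a metric, since all nonzero distances lie in $[1/2,1]$. A classifier violates fairness exactly on the pairs at distance $1/2$ that it separates.

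The marginal of $\cD$ is uniform within $J$ and within $V$, and $\cD(J)=1/(2^t+1)$. For $z\in\{0,1\}^J$, let
\[
g_z=J\cup\{(y,w):\ w\text{ agrees with }z\text{ on a majority of every block}\}.
\]
This group contains a $2^{-t}$ fraction of $V$. Its mass is therefore $2/(2^t+1)\ge\gamma$, split equally between $J$ and $V$. On its part in $V$, the bit $y$ is uniform and independent of $w$, and $\Pr[w_j=z_j]=(1+\beta)/2$ for every $j$.

Fix a classifier $f$. Correcting a mistake of $f$ at $v\in V$ lowers $L^{0\text{-}1}_{\cD_{g_z}}$ by $\cD_{g_z}(v)$. It raises $L^{\mathtt{IF}}_{\cD_{g_z}}$ by at most $2\cD_{g_z}(v)\cD_{g_z}(J)=\cD_{g_z}(v)$. So correcting all mistakes on $V$ does not increase the loss.

After these corrections the error is $1/4$. A random pair has one point in $J$ and one in $V$ with probability $1/2$, and such a pair is a violation exactly when $y=w_j\ne f(j)$. The fairness loss is therefore
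\[
\frac14\Pr_{j,w}[w_j\ne f(j)]=\frac14\Big(\frac{1-\beta}2+\beta\cdot\mathrm{dist}(f,z)\Big),
\]
where $\mathrm{dist}(f,z)$ is the fraction of $j\in J$ with $f(j)\ne z_j$. Comparing with the classifier that is correct on $V$ and equals $z$ on $J$, we obtain $\reg_{g_z}(f)\ge\frac\beta8\,\mathrm{dist}(f,z)$.

By \eqref{eq:beta} we have $\Delta\le\beta/32$, so regret at most $\Delta$ forces $\mathrm{dist}(f,z)\le1/4$. By Hoeffding's inequality, a uniform $z$ satisfies this with probability at most $e^{-tr/8}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:fractional} (one predictor serves many groups)}
\label{app:fractional}

We first remove the labels from the kernel. For $\mathbf x\in\cX^k$ and $\mathbf a\in A^k$, let $i^*$ denote the first index with $x_{i^*}=x_i$, and define
\[
T^*(\mathbf x,\mathbf a)=\E\Big[T\big((x_i,y_i,a_{i^*})_{i\le k}\big)\Big],
\]
where the labels $y_i\sim\cD(\cdot\mid x_i)$ are independent. Conditioning on a group does not change the distribution of $y$ given $x$. Hence, for every group $g$ of positive mass and every predictor $f$,
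\begin{equation}
\label{eq:Tstar}
L_{\cD_g}(f)=\E_{\mathbf x\sim\cD_g^k}\big[T^*(\mathbf x,f(\mathbf x))\big].
\end{equation}
Note that $T^*$ reads the prediction for an individual only at her first occurrence in $\mathbf x$.

Assume that $\cG_\gamma$ is nonempty, and for each $g\in\cG_\gamma$ fix $h_g\in\cH$ attaining $L_{\cD_g}(\cH)$. Consider the finite zero-sum game in which one player picks $\Lambda$, the other picks $g\in\cG_\gamma$, and the payoff is $\Pr_u[\reg_g(f_{\Lambda,u})\le3\alpha]$. By the minimax theorem, it suffices to show that for every distribution $\mu$ on $\cG_\gamma$ some $\Lambda$ satisfies
\begin{equation}
\label{eq:goal}
\Pr_{g\sim\mu,\,u}\big[\reg_g(f_{\Lambda,u})\le3\alpha\big]\ge p.
\end{equation}

Fix $\mu$ and draw $g\sim\mu$. Given $g$, generate an i.i.d.\ sequence of pairs $(x,h_g(x))$ with $x\sim\cD_g$. For a length $t$ to be chosen, let the \emph{hint} $W$ consist of the first $t$ pairs, and let $(x_i,a_i)_{i\le k}$ denote the next $k$ pairs. Define
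\[
\pi_W(a\mid x)=\Pr[a_1=a\mid x_1=x,\,W].
\]
Given $(W,\mathbf x)$, draw $\tilde a_i\sim\pi_W(\cdot\mid x_i)$ independently for $i\le k$.

\begin{claim}
\label{clm:entropy}
For some $t\le k^2\ln q/(2\alpha^2)$, the total variation distance between $(W,\mathbf x,\mathbf a)$ and $(W,\mathbf x,\tilde{\mathbf a})$ is at most $\alpha$.
\end{claim}

\begin{proof}
Write $\Ent$ for Shannon entropy in nats. Let $e_t=\Ent(a_1\mid x_1,W)\in[0,\ln q]$ be the conditional entropy when the hint has length $t$, and let $I=\lceil k\ln q/(2\alpha^2)\rceil$. The differences $e_t-e_{t+k-1}$, for $t=0,k-1,\dots,(I-1)(k-1)$, telescope to at most $\ln q$. So one of these values of $t$ satisfies
\[
e_t-e_{t+k-1}\le\frac{2\alpha^2}k,\qquad t\le\frac{k^2\ln q}{2\alpha^2}.
\]
Fix this $t$. The sequence of pairs is exchangeable, so $\E[-\ln\pi_W(a_i\mid x_i)]=e_t$ for every $i$. The chain rule and the fact that conditioning does not increase entropy give
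\[
\Ent(\mathbf a\mid\mathbf x,W)\ge\sum_{i=1}^k\Ent\big(a_i\mid x_i,(x_j,a_j)_{j\ne i},W\big)=k\,e_{t+k-1}.
\]
It follows that
\[
\mathrm{KL}\big((W,\mathbf x,\mathbf a)\,\big\|\,(W,\mathbf x,\tilde{\mathbf a})\big)=k\,e_t-\Ent(\mathbf a\mid\mathbf x,W)\le2\alpha^2.
\]
The claim follows from Pinsker's inequality.
\end{proof}

Next we implement $\pi_W$ by decision lists. Let $\mu_W$ be the posterior distribution of $g$ given $W$, and put
\[
Z_W=\sum_{g'}\frac{\mu_W(g')}{\cD(g')}\le\frac1\gamma,\qquad
\omega_W(g')=\frac{\mu_W(g')}{Z_W\,\cD(g')},\qquad
\rho_W(x)=\sum_{g'\ni x}\omega_W(g').
\]
Generate $\Lambda$ from $W$ by drawing each of its $m\ell$ entries independently as $(g',h_{g'})$ with $g'\sim\omega_W$, using fresh randomness. Let $u$ be an independent random hash function.

\begin{claim}
\label{clm:lists}
In this experiment, $\E[\reg_g(f_{\Lambda,u})]\le2\alpha$.
\end{claim}

\begin{proof}
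For every $i$ we have
\[
\Pr[g=g',\,x_i=x\mid W]=Z_W\,\omega_W(g')\,\one[x\in g']\,\cD(x).
\]
This has two consequences. First, given $W$, the point $x_i$ has distribution $Z_W\rho_W(x)\cD(x)$. Second, $\pi_W(\cdot\mid x)$ is the distribution of $h_{g'}(x)$ when $g'\sim\omega_W$ is conditioned to contain $x$.

Extend each list to an infinite i.i.d.\ sequence, and let $\bar f$ be the resulting hashed predictor. Almost surely $\rho_W(x_i)>0$, so each infinite list has a group containing $x_i$. By the second consequence, its prediction at $x_i$ has distribution $\pi_W(\cdot\mid x_i)$.

Except with probability $\binom k2/m\le\alpha/2$, the function $u$ sends the distinct points of $\mathbf x$ to distinct lists. Conditioned on any such $(W,\mathbf x,u)$, the values of $\bar f$ at these points are independent. Since $T^*$ reads only first occurrences,
\[
\E\,T^*(\mathbf x,\bar f(\mathbf x))\le\E\,T^*(\mathbf x,\tilde{\mathbf a})+\alpha/2.
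\]
The predictors $f_{\Lambda,u}$ and $\bar f$ differ at $x_i$ only if the first $\ell$ groups of the relevant list all miss $x_i$. Given $W$, this has probability
\[
\sum_x\cD(x)\,Z_W\,\rho_W(x)\big(1-\rho_W(x)\big)^\ell\le\frac1{\gamma\ell}\le\frac\alpha{2k}.
\]
A union bound over $i$, followed by Claim~\ref{clm:entropy}, gives
\[
\E\,T^*(\mathbf x,f_{\Lambda,u}(\mathbf x))\le\E\,T^*(\mathbf x,\tilde{\mathbf a})+\alpha\le\E\,T^*(\mathbf x,\mathbf a)+2\alpha.
\]
Given $g$, the tuple $\mathbf x$ has distribution $\cD_g^k$ and is independent of $(\Lambda,u)$. By \eqref{eq:Tstar}, the left side equals $\E\,L_{\cD_g}(f_{\Lambda,u})$ and the right side equals $\E\,L_{\cD_g}(h_g)+2\alpha$.
\end{proof}

Markov's inequality, applied to the nonnegative variable $1+\reg_g(f_{\Lambda,u})$, now gives
\[
\Pr[\reg_g(f_{\Lambda,u})\le3\alpha]\ge1-\frac{1+2\alpha}{1+3\alpha}\ge\frac\alpha2.
\]

It remains to remove the dependence of $\Lambda$ on $g$. Let $\psi(g,w)$ be the probability that $\reg_g(f_{\Lambda,u})\le3\alpha$ when $\Lambda$ is generated from the hint $w$. For hints of probability zero, take $\Lambda$ to be an arbitrary fixed tuple. Let $Q$ be the distribution of $t$ independent pairs $(x,a)$, with $x\sim\cD$ and $a$ uniform in $A$. For every $g$ in the support of $\mu$ we have $\Pr[W=w\mid g]\le(q/\gamma)^tQ(w)$. Hence
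\[
\frac\alpha2\le\sum_{g,w}\mu(g)\Pr[W=w\mid g]\,\psi(g,w)\le\Big(\frac q\gamma\Big)^t\sum_{g,w}\mu(g)\,Q(w)\,\psi(g,w).
\]
The last sum is thus at least $p$. It is the success probability of a random $\Lambda$ that is independent of $(g,u)$, so some fixed $\Lambda$ satisfies \eqref{eq:goal}. \qed

\section{Proof of Lemma~\ref{lem:net} (few predictors serve all groups)}
\label{app:net}

In this appendix, let $s=\lceil\ln(8n)/(2\alpha^2)\rceil$.

\begin{claim}
\label{clm:types}
For every set $F$ of at most $2n$ predictors, there is a set of at most $(4/\alpha)\gamma^{-ks}$ representatives in $\cG_\gamma$ such that each $g\in\cG_\gamma$ has a representative $g^*$ with $|\reg_g(f)-\reg_{g^*}(f)|\le3\alpha$ for all $f\in F$.
\end{claim}

\begin{proof}
View $S\in\cX^{ks}$ as $s$ tuples of size $k$, and let $T^*_S(f)$ be the average of $T^*(\mathbf x,f(\mathbf x))$ over these tuples. For $g\in\cG_\gamma$, let
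\[
\Omega_g=\big\{S:\ |T^*_S(f)-L_{\cD_g}(f)|\le\alpha\text{ for all }f\in F\big\}.
\]
By \eqref{eq:Tstar} and Hoeffding's inequality, a sample from $\cD_g$ lies in $\Omega_g$ with probability at least $1-4ne^{-2s\alpha^2}\ge1/2$. Since $\cD(x)\ge\gamma\cD_g(x)$ for all $x$, a sample from $\cD$ lies in $\Omega_g$ with probability at least $\gamma^{ks}/2$.

Call $g$ and $g'$ \emph{separated} if $|L_{\cD_g}(f)-L_{\cD_{g'}}(f)|>2\alpha$ for some $f\in F$. In that case $\Omega_g$ and $\Omega_{g'}$ are disjoint. A pairwise separated family therefore has at most $2\gamma^{-ks}$ members.

Split $\cG_\gamma$ into at most $\lceil1/\alpha\rceil\le2/\alpha$ parts, within each of which $L_{\cD_g}(\cH)$ varies by at most $\alpha$. Take as representatives a maximal pairwise separated family from each part. By maximality, each group is unseparated from a representative in its own part, and their regrets on $F$ differ by at most $2\alpha+\alpha$.
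\end{proof}

Let $f_1,\dots,f_n,f'_1,\dots,f'_n$ be independent copies of $f$. Let $E_1$ be the event that some $g\in\cG_\gamma$ has $\reg_g(f_i)>9\alpha=\eps$ for all $i$. Let $E_2$ be the event that some $g\in\cG_\gamma$ has this property and also has $\reg_g(f'_i)\le3\alpha$ for at least $pn/2$ indices $i$. Conditioning on $f_1,\dots,f_n$ and applying a Chernoff bound to a group witnessing $E_1$, we get
\[
\Pr[E_2]\ge(1-e^{-pn/8})\Pr[E_1]\ge\Pr[E_1]/2.
\]

To bound $\Pr[E_2]$, condition on the unordered pairs $\{f_i,f'_i\}$, so that only their independent uniform orders remain random. Fix representatives for these predictors by Claim~\ref{clm:types}. Call a predictor \emph{good} for a representative if its regret there is at most $6\alpha$. If $E_2$ occurs, then for some representative no $f_i$ is good, while at least $pn/2$ of the $f'_i$ are good. For a fixed representative, this prescribes the order of at least $pn/2$ pairs. Consequently,
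\[
\Pr[E_1]\le\frac8\alpha\,\gamma^{-ks}\,2^{-pn/2}.
\]

We check that this is at most $1/2$. Let
\[
P=\ln\frac1p=\ln\frac2\alpha+\frac{k^2\ln q\,\ln(q/\gamma)}{2\alpha^2}.
\]
Since $k,q\ge2$ and $\alpha\le1/9$, we have $P\ge77$ and $k\ln(1/\gamma)/\alpha^2\le1.5P$. Also $\ln(16/\alpha)\le2P$ and $s\le\ln(8n)/\alpha^2\le3P/\alpha^2$. Therefore
\[
\ln\frac{16}\alpha+ks\ln\frac1\gamma\le2P+4.5P^2\le\frac{e^P}3\le\frac{pn}2\ln2,
\]
which gives $\Pr[E_1]\le1/2$. \qed

\section{Proof of Theorem~\ref{thm:upper} (existence $\to$ learnability)}
\label{app:learn}

The bound on $N_L$ was derived in Section~\ref{sec:main}. We analyze Algorithm~\ref{alg}, with the parameters set there, through three events.

\emph{The class $\cC$ contains a portfolio.} Split the hash functions into $\lceil\log_2(2/\delta)\rceil$ batches of size $n$. For the analysis only, pair each hash function with an independent $\Lambda\sim\nu$, where $\nu$ is given by Lemma~\ref{lem:fractional} for $(\eps/2,\gamma/2)$. By Lemma~\ref{lem:net}, each batch independently yields an $(\eps/2,\gamma/2)$-portfolio with probability at least $1/2$. So, except with probability $\delta/2$, the class $\cC$ contains such a portfolio $\cP^*$ of size at most $n$.

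\emph{The large groups are identified.} By Chernoff bounds, a group of mass at least $\gamma$ is left out of $\widehat\cG$ with probability at most $e^{-\gamma M/32}$. A group of mass below $\gamma/2$ is included with probability at most $e^{-\gamma M/24}$. Since $\gamma M/32\ge s/8\ge\ln(8|\cG|/\delta)$, we have $\cG_\gamma\subseteq\widehat\cG\subseteq\cG_{\gamma/2}$ except with probability $\delta/8$.

\emph{The estimates are accurate.} Every group in $\widehat\cG$ has at least $3\gamma M/4\ge ks$ examples. Regard the sample as the beginning of an infinite i.i.d.\ sequence. For a group of positive mass, its first $ks$ examples in that sequence are i.i.d.\ from $\cD_g$ and independent of $\cC$. By Hoeffding's inequality and a union bound, except with probability $\delta/4$,
\[
|\widehat L_g(f)-L_{\cD_g}(f)|\le\eps/8\qquad\text{for all }g\in\widehat\cG\text{ and }f\in\cC\cup\cH.
\]

All three events hold with probability at least $1-\delta$. In that case empirical and true regrets differ by at most $\eps/4$ on $\widehat\cG$. The set $\cP^*$ meets the algorithm's condition, so the algorithm does not fail. Any set that meets the condition gives every $g\in\cG_\gamma$ a predictor with true regret at most $\eps$.

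The output has size at most $n$, and $\ln n\le85\cdot8B$ because $\ln(2q/\gamma)\le2\ln(q/\gamma)$. Finally, $|\cC|=n\lceil\log_2(2/\delta)\rceil(|\cG||\cH|)^{m\ell}$, counted with multiplicity, and $m\ell=O(k^3/(\gamma\eps^2))$. Substituting into $M=\lceil2ks/\gamma\rceil$ gives the stated sample complexity. \qed

\section{Proof of Theorem~\ref{thm:lower} (the exponent is tight)}
\label{app:lower}

We keep $\Delta$, $r$ and $\beta$ from Appendix~\ref{app:if}. The first claim supplies the dependence on $q$, and the second the dependence on $k$.

\begin{claim}
\label{clm:alphabet}
Let $q\ge2^{28}$ and $\gamma\le1/8$. Put $t_1=\lfloor\log_2(1/\gamma)\rfloor$, $t_2=\lfloor\log_2q\rfloor$ and $t=t_1+t_2$. Then some $2$-ary loss has a $(\Delta,\frac1{16}tr\ln q)$-hard instance.
\end{claim}

\begin{proof}
\emph{The instance.} Let $J$ be the union of disjoint blocks $J_1,\dots,J_t$ of size $r$. The domain is the disjoint union of
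\[
U=\{(j,R):j\in J,\ R\subseteq A\}\qquad\text{and}\qquad V=\{\pm1\}^{J\times A}.
\]
All labels are $0$. Within $U$, the index $j$ is uniform and $R$ contains each element of $A$ independently with probability $1/8$. Within $V$, the distribution is uniform. Set $\cD(U)=8/(8+2^{t_1})$. For $z\in A^J$, let
\[
g_z=\{(j,R)\in U:z_j\in R\}\ \cup\ \Big\{w\in V:\sum_{j\in J_i}w(j,z_j)>0\text{ for all }i\le t_1\Big\}.
\]
Each of the two parts has mass $1/(8+2^{t_1})$. Since $t_1\ge3$, the group has mass at least $2^{-t_1}\ge\gamma$.

\emph{The loss.} Fix a surjection $\sigma:A\to\{1\}^{t_1}\times\{\pm1\}^{t_2}$. Suppose that the first individual is $(j,R)\in U$, with $j\in J_i$ and prediction $a$, and that the second is $w\in V$, with prediction $a'$. The kernel is then
\[
\tfrac12\big(1-\one[a\in R]\,\sigma_i(a')\,w(j,a)\big).
\]
On all other pairs it is $1/2$. For a predictor $f$ and a group $g_z$, define
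\[
\pi_j(a)=\Pr_R\big[f(j,R)=a\text{ and }a\in R\ \big|\ z_j\in R\big],\qquad
S_i(w)=\sum_{j\in J_i}\sum_{a\in A}\pi_j(a)\,w(j,a).
\]
With $w$ uniform in $g_z\cap V$, we have
\[
L_{\cD_{g_z}}(f)=\frac12-\frac18\Psi_z(f),\qquad
\Psi_z(f)=\frac1{tr}\sum_{i=1}^t\E_w\big[\sigma_i(f(w))\,S_i(w)\big].
\]

\emph{A good predictor for $g_z$.} Predict $z_j$ on $(j,R)$. On $w$, predict an $a'$ such that $\sigma_i(a')$ is the sign of $\sum_{j\in J_i}w(j,z_j)$ for all $i>t_1$. For $i\le t_1$ this sign equals $1=\sigma_i(a')$ throughout the group. Every block contributes $r\beta$, so this predictor has $\Psi_z=\beta\ge1/\sqrt{3r}$.

\emph{An arbitrary predictor.} Let $v_i=\sum_{j\in J_i}\|\pi_j\|_2^2$. For $i>t_1$, the entries of $w$ that appear in $S_i$ are independent uniform signs. The $i$th term of the sum defining $\Psi_z$ is therefore at most $\E|S_i|\le\sqrt{v_i}$. For $i\le t_1$ we have $\sigma_i\equiv1$, and $w(j,a)$ has mean $\beta$ if $a=z_j$ and mean $0$ otherwise. In this case the $i$th term is
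\[
\beta\sum_{j\in J_i}\pi_j(z_j)\le\beta\sqrt{rv_i}\le\sqrt{v_i},
\]
by \eqref{eq:beta}. Summing over $i$ and applying Cauchy--Schwarz,
\begin{equation}
\label{eq:sound}
\Psi_z(f)\le\frac1{\sqrt r}\Big(\frac1{tr}\sum_{j\in J}\|\pi_j\|_2^2\Big)^{1/2}.
\end{equation}

Call $a$ \emph{popular at $j$} if $\Pr_R[f(j,R)=a]>1/64$, where $R$ is not conditioned. This notion does not depend on $z$, and fewer than $64$ values are popular at each $j$. For $a\ne z_j$ we always have $\pi_j(a)\le\Pr[a\in R\mid z_j\in R]=1/8$. If $z_j$ is not popular at $j$, then also $\pi_j(z_j)\le8/64=1/8$. Since $\sum_a\pi_j(a)\le1$, in that case $\|\pi_j\|_2^2\le1/8$.

Suppose that $z_j$ is popular for at most $tr/8$ indices $j$. Then the average in \eqref{eq:sound} is at most $1/4$, and so
\[
\reg_{g_z}(f)\ge\frac1{8\sqrt r}\Big(\frac1{\sqrt3}-\frac12\Big)>\frac1{128\sqrt r}\ge\Delta.
\]
For uniform $z$, the supposition fails with probability at most
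\[
2^{tr}(64/q)^{tr/8}=(2^{14}/q)^{tr/8}\le q^{-tr/16}.\qedhere
\]
\end{proof}

\begin{claim}
\label{clm:lift}
If a $2$-ary loss has a $(\Delta,b)$-hard instance with $b\ge3$, then some $k$-ary loss with the same prediction set has a $(\Delta/10,k^2b/4)$-hard instance.
\end{claim}

\begin{proof}
Let $K=k^2$. The new domain is $[K]\times\cX$, with a uniform copy index and an independent example from $\cD$. For $\mathbf z\in Z^K$, let $g_{\mathbf z}=\bigcup_{c\in[K]}\{c\}\times g_{z_c}$. The original groups have a common mass, so $g_{\mathbf z}$ has that same mass, and the copy index is uniform within it.

The new kernel finds the lexicographically first pair of positions whose individuals lie in the same copy, and applies the original kernel to that pair. If there is no such pair, it outputs $0$. A pair exists with probability
\[
\theta\ge1-e^{-k(k-1)/(2K)}\ge1-e^{-1/4}>1/5,
\]
and by symmetry its copy is then uniform. Given all the copy indices, its two examples are independent draws from $\cD_{g_{z_c}}$, where $c$ is its copy.

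The new loss of $f$ on $g_{\mathbf z}$ is therefore $\theta$ times the average over $c$ of $L_{\cD_{g_{z_c}}}(f(c,\cdot))$. The benchmark class contains all predictors, so it minimizes each term separately, and
\[
\reg_{g_{\mathbf z}}(f)=\frac\theta K\sum_{c=1}^K\reg_{g_{z_c}}\big(f(c,\cdot)\big).
\]
All the terms are nonnegative. If the left side is at most $\Delta/10$, then at least $K/2$ copies have regret at most $\Delta$. For fixed $f$ and uniform $\mathbf z$, these $K$ events are independent and each has probability at most $e^{-b}$. At least half of them occur with probability at most $2^Ke^{-bK/2}\le e^{-bK/4}$.
\end{proof}

To prove Theorem~\ref{thm:lower}, set $\Delta=10\eps$. If $q\ge2^{28}$, use Claim~\ref{clm:alphabet}. If $q<2^{28}$, use Claim~\ref{clm:if}, passing predictions through a surjection $A\to\{0,1\}$; in this range $\ln q\ln(q/\gamma)=O(\ln(1/\gamma))$. In both cases we obtain a $2$-ary loss and a $(\Delta,b)$-hard instance with
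\[
b=\Omega\big(\ln q\,\ln(q/\gamma)/\eps^2\big).
\]
For a small enough absolute constant $\eps_0$, we have $\Delta\le1/128$ and $b\ge3$. Claim~\ref{clm:lift} then gives a $k$-ary loss with an $(\eps,\Omega(B))$-hard instance. \qed

\paragraph{Real-valued predictions.} Take the disjoint union, over all $q\ge2^{28}$, of the domains of Claim~\ref{clm:alphabet} with $\Delta=1/128$ and $\gamma=1/8$. On pairs from the $q$th part, pass the predictions through a surjection from $[0,1]$ onto the $q$ values, and apply the kernel of that part. On other pairs, output $1/2$. This defines a single $2$-ary loss on a countable domain. Each hard instance can be placed on its own part, with a finite class $\cH$ that realizes all $q$-valued assignments there. The resulting lower bounds are unbounded as $q$ grows, so $N_L(1/128,1/8)=\infty$.

\end{document}
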